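# Bootstrapping singular neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Normal and bootstrap approximations for trained neural networks rest on the assumption that the expected loss has a single minimum with a nonsingular Hessian. Without it, the least squares estimate may converge at an arbitrarily small power of the sample size $N$, and the bootstrap may fail. We show that the assumption can be dropped if the training is modified. The network is trained with weight decay towards a random point, the decay parameter is led around a circle in the complex plane, and the weights are averaged along the resulting loop. For every analytic network and every distribution with bounded inputs and finite variance, this average estimates an optimal weight vector at rate $N^{-1/2}$, is asymptotically normal, and can be bootstrapped consistently. In the regular case it reduces to least squares. A real-valued variant covers deep ReLU networks with piecewise analytic targets and input densities, at rate $N^{-1/2+o(1)}$. The results hold at each fixed distribution, and no method can achieve such rates uniformly.

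## 1 Introduction

A feedforward network fitted to noisy data is a nonlinear regression model, and usually a misspecified one. White (1989) proved that its least squares weights are asymptotically normal around the weights of the best approximating network. Franke and Neumann (1998) split the error into two asymptotically independent parts, caused by the noise and by the random inputs, and showed that a residual and a wild bootstrap reproduce both. These results need the following condition.

(R) The expected loss has exactly one minimizer. It is an interior point of the parameter set, and the Hessian there is positive definite.

For networks, (R) is a serious restriction. One superfluous hidden unit produces a continuum of minimizers. Under misspecification, different functions may be equally good, and the loss may be flat to high order. Franke and Neumann themselves observed that a symmetric regression function can make their bootstrap break down, even after the obvious symmetries of the weights have been removed.

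Most later work describes how the usual estimates behave when (R) fails. Fukumizu (2003), Liu and Shao (2003) and Watanabe (2009) treat correctly specified models, and Le et al. (2026) obtain limit laws at rate $N^{-1/4}$ for overfitted mixtures. Watanabe (2010) and Nagayasu and Watanabe (2020) exhibit slow learning curves in particular misspecified cases and leave the general case open. Tuvaandorj (2026) justifies the bootstrap likelihood ratio test for one additional hidden unit at regular null points. Takatsu and Kuchibhotla (2025) give uniformly valid confidence sets for M-estimation, whose size follows the nonstandard rates. The rate $N^{-1/2}$ has been recovered at fixed distributions when the possible degeneracies are known, by Heinrich and Kahn (2018) for finite mixtures and by Lee and Liao (2018) for moment conditions. We know of no such result for degeneracies of arbitrary and unknown form.

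In this paper we construct one estimate for which all three theorems of Franke and Neumann hold without (R), and with no substitute condition on the set of minimizers. In return we ask for bounded inputs and analytic activation functions. The procedure needs no knowledge of the singularity. It also applies to other analytic losses and to local minima.

The construction borrows from numerical analysis. Averaging a solution path over a complex circle is the Cauchy integral method of Morgan, Sommese and Wampler (1991) for computing singular roots of exactly known equations. Our real-valued variant corresponds to their power series method (1992); see also Bach (2021) on extrapolating in a regularization parameter. That the mean of a cluster of roots is more stable than its members is familiar from Kato (1966). Weight decay towards a random point is used by Pearce et al. (2020), and the regularizing effect of generic linear perturbations is studied by Drusvyatskiy et al. (2016). What we add is that the loop average is a smooth function of the whole training criterion, the same function for all small radii above the noise level, and that it returns an exact minimizer for the expected loss.

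Chapter 2 introduces the estimate and its bootstrap. Chapter 3 treats nonsmooth activation functions. Chapter 4 works out two examples, which also show the limits of the results. The proofs are in chapter 5.

## 2 The bootstrap procedure

Let $(X_t,Y_t)$, $t=1,\dots,N$, be independent and identically distributed. We put $m(x)=\mathcal E\{Y_t|X_t=x\}$, $\varepsilon_t=Y_t-m(X_t)$ and $\sigma_\varepsilon^2(x)=\mathcal E\{\varepsilon_t^2|X_t=x\}$. The network has output $f(x,\vartheta)$. Its weight vector ranges over a compact convex polytope $\Theta\subset\mathbb R^d$, for instance a cube. We assume:

(B1) $X_t$ takes values in a compact cube $\mathcal X$, and $\mathcal E Y_t^2<\infty$.

(B2) $f$ is real analytic in a neighbourhood of $\mathcal X\times\Theta$.

This admits any fixed width and depth, with logistic, tanh, softplus, GELU or Gaussian units and softmax attention. We consider the criteria

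$$\widehat D_N(\vartheta)=\frac1N\sum_{t=1}^N(Y_t-f(X_t,\vartheta))^2,\qquad D_N(\vartheta)=\frac1N\sum_{t=1}^N(m(X_t)-f(X_t,\vartheta))^2,$$

and $D_0=\mathcal E\widehat D_N$. Additive constants in a criterion play no role. Let $\Theta_0$ be the set of minimizers of $D_0$ in $\Theta$.

We fix an *anchor* $\xi\in\mathbb R^d$ and a radius $s>0$. For a criterion $F$, the *loop average* $S(F)$ is computed in three steps.

**Step 1.** Find a minimizer $\vartheta(0)$ over $\Theta$ of

$$F(\vartheta)+\frac s2|\vartheta-\xi|^2. \tag{1}$$

Let $\Pi$ be the orthogonal projection onto the directions of the smallest face of $\Theta$ containing $\vartheta(0)$. At an interior point $\Pi=I$. For a cube, $\Pi$ freezes the weights which have reached their bounds.

**Step 2.** Replace $s$ by $z=se^{i\varphi}$ and, as $\varphi$ increases, follow the complex solution of $\Pi[\nabla F(\vartheta)+z(\vartheta-\xi)]=0$. That is, solve

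$$\frac{d\vartheta}{d\varphi}=-iz\,M^{-1}\Pi(\vartheta-\xi),\qquad M=\Pi\nabla^2F(\vartheta)\Pi+zI. \tag{2}$$

**Step 3.** Stop at the first positive integer $l$ with $\vartheta(2\pi l)=\vartheta(0)$, and put

$$S(F)=\frac1{2\pi l}\int_0^{2\pi l}\vartheta(\varphi)\,d\varphi .$$

This vector is real, because $\vartheta(-\varphi)$ is the conjugate of $\vartheta(\varphi)$. It may lie slightly outside $\Theta$. If the path breaks off or never closes, we put $S(F)=\vartheta(0)$. We use radii $s=s_N$ with

(B3) $s_N\to0$ and $\sqrt N s_N\to\infty$.

Our estimate is $\widetilde\vartheta_N=S(\widehat D_N)$. Its counterpart for noiseless outputs at the same inputs is $\vartheta_N=S(D_N)$.

**Theorem 1:** *Assume (B1) - (B3). For Lebesgue-almost every $\xi$, the set $\Theta_0$ has a unique point $\vartheta_0$ nearest to $\xi$, and*

$$\sqrt N\begin{pmatrix}\widetilde\vartheta_N-\vartheta_N\\ \vartheta_N-\vartheta_0\end{pmatrix}\xrightarrow[d]{}\mathcal N\left(0,\begin{pmatrix}\Sigma_1&0\\0&\Sigma_2\end{pmatrix}\right). \tag{3}$$

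*Here $\Sigma_1=\mathcal E\{\sigma_\varepsilon^2(X_t)\alpha(X_t)\alpha(X_t)'\}$ and $\Sigma_2=\operatorname{Cov}\beta(X_t)$, with*

$$\alpha(x)=2\big\langle M^{-1}\Pi\nabla f(x,\vartheta)\big\rangle,\qquad \beta(x)=2\big\langle (m(x)-f(x,\vartheta))M^{-1}\Pi\nabla f(x,\vartheta)\big\rangle,$$

*where $\langle\cdot\rangle$ is the average along the loop for $F=D_0$ at any sufficiently small radius. If (R) holds, $\widetilde\vartheta_N$ equals the least squares estimate with probability tending to 1.*

The exceptional set of anchors depends on the distribution of the data. It is avoided with probability one if $\xi$ is drawn once from a density, independently of the data, like a random initialization. The limit law does not depend on $s_N$. In fact, two sequences satisfying (B3) give the same estimate with probability tending to 1.

We resample as Franke and Neumann do. Let $\widehat m_N$ be a pilot estimate of $m$, and let $\widehat\varepsilon_t=Y_t-\widehat m_N(X_t)$.

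- The *residual bootstrap* draws $X_t^*$ from the inputs and, independently, $\varepsilon_t^*$ from the centered residuals.
- The *wild bootstrap* draws $(X_t^*,\widehat\varepsilon_t^*)$ from the pairs $(X_k,\widehat\varepsilon_k)$ and puts $\varepsilon_t^*=\eta_t\widehat\varepsilon_t^*$. The $\eta_t$ are drawn independently from a fixed law with mean 0 and variance 1.

In both cases $N$ draws are made with replacement, and $Y_t^*=\widehat m_N(X_t^*)+\varepsilon_t^*$. We form $\widehat D_N^*$ and $D_N^*$ as before from $X_t^*,Y_t^*,\widehat m_N$, and put $D_0^*=\mathcal E^*\widehat D_N^*$. With the same anchor and radius, let

$$\widetilde\vartheta_N^*=S(\widehat D_N^*),\qquad\vartheta_N^*=S(D_N^*),\qquad\vartheta_0^*=S(D_0^*).$$

The pilot has to satisfy

(B4) $\Delta_N=\{N^{-1}\sum_t(\widehat m_N(X_t)-m(X_t))^2\}^{1/2}=o_P(s_N)$.

Any uniformly consistent pilot will do if $s_N$ decreases slowly enough. For a pilot with a polynomial rate, $s_N=1/\log N$ suffices. The *pairs bootstrap*, which resamples the $(X_t,Y_t)$ themselves, needs no pilot. For it, $D_0^*=\widehat D_N$ and $\vartheta_0^*=\widetilde\vartheta_N$.

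**Theorem 2:** *Assume (B1) - (B3). For almost every $\xi$, the following conditional laws, given the data, converge weakly in probability.*

*(a) For the wild bootstrap under (B4), the law of $\sqrt N(\widetilde\vartheta_N^*-\vartheta_N^*,\ \vartheta_N^*-\vartheta_0^*)$ converges to the limit in (3).*

*(b) The same holds for the residual bootstrap under (B4), if $\sigma_\varepsilon^2(x)$ is constant.*

*(c) For the pairs bootstrap, the law of $\sqrt N(\widetilde\vartheta_N^*-\widetilde\vartheta_N)$ converges to $\mathcal N(0,\Sigma_1+\Sigma_2)$.*

For a prediction at $x\in\mathcal X$, let $c_\gamma^*$ be the bootstrap $\gamma$-quantile of $f(x,\widetilde\vartheta_N^*)-f(x,\vartheta_0^*)$. Put $v(x)=\nabla f(x,\vartheta_0)'(\Sigma_1+\Sigma_2)\nabla f(x,\vartheta_0)$.

**Corollary:** *In each case of Theorem 2, if $v(x)>0$, the interval*

$$\big[f(x,\widetilde\vartheta_N)-c^*_{1-\gamma/2},\ f(x,\widetilde\vartheta_N)-c^*_{\gamma/2}\big]$$

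*has length $O_P(N^{-1/2})$ and covers $f(x,\vartheta_0)$ with probability tending to $1-\gamma$.*

*If $\vartheta_0$ is interior to $\Theta$, then $D_0(\widetilde\vartheta_N)-\min_\Theta D_0=O_P(N^{-1})$. If moreover one weight is an additive output bias, $\sigma_\varepsilon^2(X_t)>0$ almost surely, and $f(x,\cdot)$ is constant on $\Theta_0$, then $v(x)>0$.*

Step 1 asks for a global minimum, which training algorithms need not find. This requirement can be removed. We call $\vartheta\in\Theta$ *stationary* for a function $G$ if $\nabla G(\vartheta)'(w-\vartheta)\ge0$ for all $w\in\Theta$.

**Theorem 3:** *Under the assumptions of Theorem 1, or of Theorem 2, and for almost every $\xi$, there are stationary points $\vartheta_0^{(1)},\dots,\vartheta_0^{(n)}$ of $D_0$, not necessarily distinct, with the following properties.*

*With probability tending to 1, (1) has exactly $n$ stationary points for every convex combination $F$ of the criteria involved, and they depend continuously on $F$. If all loops are started at the $k$-th of them, then (3) and Theorem 2 hold with $\vartheta_0^{(k)}$ in place of $\vartheta_0$ and with the covariance matrices of the $k$-th loop.*

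*In particular, whichever stationary point is used in Step 1, the loop average is within $O_P(N^{-1/2})$ of a stationary point of $D_0$.*

**Remark.** If $k$ is chosen from the data, selection may disturb normality. To prevent this, run any optimizer to a stationary point on a subsample of size $N'=o(N)$, where $s_N\sqrt{N'}\to\infty$. Then follow that point along the segment joining the subsample criterion to $\widehat D_N$, and onwards to the bootstrap criteria. This preserves $k$, and the subsample contributes only $o_P(N^{-1/2})$ to the expansions (8) below.

**Remark.** The key step, Lemma 3, does not use the form of the loss. Consider any integrable real loss which extends holomorphically in $\vartheta$ to a fixed complex neighbourhood of $\Theta$, with a square integrable bound on its gradient there. The same proofs give $\sqrt N$-normality of $\widetilde\vartheta_N-\vartheta_0$ and consistency of the pairs bootstrap. This includes cross-entropy training and maximum likelihood in singular analytic models, whether or not they are correctly specified.

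## 3 A bootstrap procedure for nonsmooth activation functions

ReLU networks cannot be evaluated at complex weights. For them we extrapolate from positive values of the decay parameter. "Subanalytic" will always mean globally subanalytic; the facts we need are listed in chapter 5. We replace (B2) by

(B5) $f$ is bounded and subanalytic on $\mathcal X\times\Theta$, and Lipschitz in $\vartheta$ uniformly in $x$. $D_0$ is subanalytic on $\Theta$.

Under (B1), this follows from (B2). It also holds in the following situation.

**Proposition:** *Assume (B1), and let the network consist of affine layers, continuous piecewise linear activations and max-pooling. Suppose that $\mathcal X$ is divided into finitely many convex polytopes, on each of which $m$ and the input density agree almost everywhere with functions analytic near the closed polytope. Then (B5) holds.*

Let $\tau:\Theta\to\mathbb R$ be Lipschitz and subanalytic, for instance a single weight or a prediction $f(x,\cdot)$. Let $\widehat\vartheta_N(s)$ minimize (1) for $F=\widehat D_N$, with ties broken measurably. For $N\ge16$, let $Q$ be the largest factorial not exceeding $\log\log N$, and let $K=\lceil2\sqrt{\log_2N}\rceil$. We put

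$$\bar\tau_N=\sum_{j=1}^Kc_j\,\tau\big(\widehat\vartheta_N(2^{-jQ})\big),\qquad c_j=\prod_{1\le k\le K,\ k\ne j}(1-2^{k-j})^{-1}.$$

Let $\bar\tau_N^*$ be the same quantity for a pairs bootstrap sample, with the same anchor.

**Theorem 4:** *Assume (B1), (B5) and $\mathcal EY_t^4<\infty$. For almost every $\xi$, with $\vartheta_0$ the point of $\Theta_0$ nearest to $\xi$, there are numbers $0\le\sigma_N\le N^{o(1)}$ with the following property. The Lévy distance from $\mathcal N(0,\sigma_N^2)$ tends to zero for the law of $\sqrt N(\bar\tau_N-\tau(\vartheta_0))$, and tends to zero in probability for the conditional law of $\sqrt N(\bar\tau_N^*-\bar\tau_N)$.*

Thus the bootstrap interval for $\tau(\vartheta_0)$ has length at most $N^{-1/2+o(1)}$ in probability. It is asymptotically exact if $\liminf\sigma_N>0$. In every case it has at least the nominal asymptotic coverage after each end is moved outwards by $\epsilon N^{-1/2}$, for any fixed $\epsilon>0$.

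## 4 Two examples

Let $\psi$ be the centered logistic function.

In the first example, $f(x,w)=\psi(wx)$, the inputs are uniform on $[0,1]$, and the noise is independent and standard normal. Fix an odd $q\ge3$ and write $m=\psi+g$. Then

$$D_0^{(j)}(1)=b_j-2\int_0^1g(x)\,x^j\psi^{(j)}(x)\,dx,\qquad j\ge1,$$

where $b_j$ does not depend on $g$. The functions $x^j\psi^{(j)}(x)$ have poles of different orders at $i\pi$, so they are linearly independent. We can therefore choose a smooth $g$ with $D_0'(w)=(w-1)^q(1+O(w-1))$. Let $\Theta$ be a short interval around 1, so that $\Theta_0=\{1\}$.

Here $\sqrt N\widehat D_N'(1)$ tends to a nondegenerate normal variable $Z$. The least squares estimate $\widehat w_N$ satisfies

$$0=(\widehat w_N-1)^q(1+o_P(1))+\widehat D_N'(1)+o_P(N^{-1/2}).$$

Hence $N^{1/(2q)}(\widehat w_N-1)$ tends to $-Z^{1/q}$, and the excess loss has order $N^{-(q+1)/(2q)}$. The pairs bootstrap gives the limit $Z^{1/q}-(Z+Z^*)^{1/q}$, with $Z^*$ an independent copy of $Z$. Its conditional law depends on $Z$, so the bootstrap is inconsistent for $\widehat w_N$.

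By contrast, $\widetilde w_N$ has error $O_P(N^{-1/2})$ and excess loss $O_P(N^{-1})$ for every $q$, and its bootstrap is consistent. The reason can be seen directly. For $\xi\neq1$, one turn of $z$ permutes cyclically the $q$ solutions of $\widehat D_N'(w)+z(w-\xi)=0$ near 1. Their sum is holomorphic in $z$ on a full disc. So $\widetilde w_N$ is the mean of the $q$ complex zeros of $\widehat D_N'$ near 1. Each zero has an error of order $N^{-1/(2q)}$, and these errors cancel.

This example also shows that our results cannot be uniform in $m$. Adding $N^{-1/2}x\psi'(x)$ to $m$ gives contiguous distributions, but moves the optimum by an amount of order $N^{-1/(2q)}$. Any estimate with error $o_P(N^{-1/(2q)})$ at $m$ therefore has error of exact order $N^{-1/(2q)}$ along this sequence. There, $\widetilde w_N$ is accurate to order $N^{-1/2}$ for the loop average of the perturbed expected loss, but our intervals miss its exact minimizer.

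The second example is the function $m(x)=\psi(x+1)+\psi(x-1)$, which Franke and Neumann used to illustrate the breakdown of their bootstrap. Take inputs uniform on an interval, noise of positive variance, and

$$f(x,\vartheta)=v_0+\sum_{h=1}^Hv_h\psi(w_{0h}+w_{1h}x),\qquad H\ge2.$$

For $H=2$, their bootstrap replicates exchange the two hidden units at random. In our procedure the anchor selects one labelling for all replicates. For $H\ge3$, the set $\Theta_0$ has positive dimension, because units can be switched off, split or cancelled against each other.

Suppose that the interior of $\Theta$ contains a closed ball centered at $\xi$ which meets $\Theta_0$. Then $\vartheta_0$ is interior, and all conditions of the Corollary hold. We obtain asymptotically exact intervals for $m(x)$ of length $O_P(N^{-1/2})$, however many units are superfluous and without estimating their number.

## 5 Proofs

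The class of subanalytic sets contains the semialgebraic sets and the graphs of analytic functions restricted to compact polytopes. It is closed under definitions by first-order formulas (van den Dries and Miller, 1996). We use two further facts.

(F1) In a subanalytic family of sets, the number of connected components is uniformly bounded. In a subanalytic family of functions of one variable, so is the number of intervals of monotonicity. Every subanalytic family of functions is a VC-subgraph class (van den Dries, 1998, chapters 3 and 5).

(F2) Let $U\subset\mathbb R^d$ be a bounded open cube, and let $\omega:(0,1)\times U\to\mathbb R^l$ be bounded and subanalytic. For almost every $\xi\in U$ there is an integer $q\ge1$ such that $\omega(u^q,\xi+a)$ agrees, for small $u>0$ and small $a$, with a convergent power series in $(u,a)$.

(F2) is the Puiseux theorem with parameters of Pawłucki (1984), applied after a cell decomposition. It also follows from the preparation theorem of Lion and Rolin (1997).

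Constants $C$ may depend on the network, the distribution and $\xi$. We write

$$G_{s,a}(\vartheta)=D_0(\vartheta)+\frac s2|\vartheta-\xi-a|^2 .$$

**Lemma 1:** *Let $D_0$ and $\tau$ be continuous and subanalytic. For almost every $\xi$ the nearest point $\vartheta_0$ is unique, and there are an integer $q\ge1$, a number $r>0$ and a map $\Psi$, holomorphic near*

$$B=\{(u,a)\in\mathbb C\times\mathbb C^d:|u|\le r,\ |a|\le r\},$$

*such that the following holds for real $(u,a)\in B$ with $u>0$.*

*(a) $\Psi(u,a)$ is the only minimizer of $G_{u^q,a}$, and $\tau(\Psi(u,a))$ extends holomorphically to a neighbourhood of $B$. Moreover, $\Psi(0,a)\in\Theta_0$ and $\Psi(0,0)=\vartheta_0$.*

*(b) If $D_0$ is analytic near $\Theta$, there are such holomorphic maps $\Psi_1=\Psi,\Psi_2,\dots,\Psi_n$ whose values at $(u,a)$ are distinct and are all the stationary points of $G_{u^q,a}$. Each $\Psi_k(u,a)$ lies in the relative interior of a fixed face $\Gamma_k$ of $\Theta$.*

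**Proof:** Fix $s>0$. Every minimizer of $G_{s,0}$ is a subgradient at $\xi$ of the convex function

$$\xi\mapsto\max_{\vartheta\in\Theta}\{\xi'\vartheta-|\vartheta|^2/2-D_0(\vartheta)/s\}.$$

So the minimizer is unique for almost every $\xi$. The same argument on $\Theta_0$ gives uniqueness of $\vartheta_0$.

In case (b), a stationary point in the relative interior of a face with projection $\Pi$ solves $\Pi(\vartheta+\nabla D_0(\vartheta)/s)=\Pi\xi$. By Sard's theorem, for almost every $\xi$ these solutions are isolated. By (F1) their number is then bounded independently of $(s,\xi)$.

The pairs $(s,\xi)$ at which uniqueness, or in case (b) finiteness, fails form a subanalytic set, which is null by Fubini's theorem. Put $\omega=0$ on this set. Elsewhere, let $\omega(s,\xi)$ list the number 1, the minimizer and its value of $\tau$. In case (b), append the number of stationary points, these points in lexicographic order, integer labels of their faces, and the position of the minimizer among them, padding with zeros.

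The map $\omega$ is bounded and subanalytic, and we apply (F2) on countably many cubes. The integer coordinates are continuous near $(0,\xi)$, hence constant there. The first one equals 1, because the exceptional set is null. This gives the holomorphic maps.

Finally, comparison with the point of $\Theta_0$ nearest to $\xi+a$ shows that

$$D_0(\Psi(u,a))\le\min D_0+Cu^q,\qquad|\Psi(u,a)-\xi-a|\le\operatorname{dist}(\xi+a,\Theta_0).$$

Letting $u\to0$ completes (a). ■

**Lemma 2:** *Let $F$ be continuous on $\Theta$, and suppose that $F(\vartheta)-a'\vartheta$ has a unique minimizer $w(a)$ for every real $a$ with $|a|\le\delta$. If $h$ has Lipschitz constant $\lambda<\delta$, then every minimizer of $F+h$ equals $w(a)$ for some $|a|\le\delta$.*

**Proof:** By uniqueness and compactness, $w$ is continuous. If $\vartheta$ minimizes $F+h$, then

$$a'(\vartheta-w(a))\le F(\vartheta)-F(w(a))\le h(w(a))-h(\vartheta)\le\lambda|\vartheta-w(a)|.$$

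Suppose that $w(a)\ne\vartheta$ on the whole ball. By Brouwer's theorem, the map $a\mapsto\delta(\vartheta-w(a))/|\vartheta-w(a)|$ has a fixed point. At that point the inequality gives $\delta\le\lambda$, a contradiction. ■

Now assume (B1) and (B2). Let $\Omega_\rho$ be the open $\rho$-neighbourhood of $\Theta$ in $\mathbb C^d$. By compactness we can fix $\rho$ such that $f(x,\cdot)$ extends holomorphically to $\Omega_{3\rho}$, with $f$ and $\nabla f$ bounded uniformly in $x$. Then $D_0$ extends as well. Let $\mathcal H$ be the space of holomorphic functions on $\Omega_{3\rho}$ which are real at real arguments, with the seminorm

$$\|h\|=\sup_{\Omega_{2\rho}}|\nabla h|.$$

**Lemma 3:** *Let $\xi$ be as in Lemma 1. There are $c,s_0>0$ and maps $T_1,\dots,T_n$, defined for $h\in\mathcal H$ with $\|h\|\le cs_0$, such that the following holds.*

*(a) Let $0<s\le s_0$, $\|h\|\le cs$ and $F=D_0+h$. Then (1) has exactly $n$ stationary points, which are continuous in $h$. The first is the only global minimizer. The loop started at the $k$-th closes, and its average is $T_k(h)$.*

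*(b) $T_k(0)=\Psi_k(0,0)$, and*

$$|T_k(h)-T_k(g)-L_k(h-g)|\le C(\|h\|+\|g\|)\,\|h-g\|, \tag{4}$$

*where $L_kh=-\langle M^{-1}\Pi\nabla h(\vartheta)\rangle$ is an average along the $k$-th loop for $D_0$, at any radius in $(0,s_0]$.*

**Proof:** We drop the index $k$ where possible. Let $\Pi$ be the projection belonging to $\Gamma_k$, and let $J=\partial\Psi/\partial a$. Decrease $r$ so that all $\Psi_k(B)$ lie in $\Omega_\rho$.

(i) For real $u>0$ and real $a$, Lemma 1 gives $J=\Pi J$ and

$$\Pi\big[\nabla D_0(\Psi(u,a))+u^q(\Psi(u,a)-\xi-a)\big]=0. \tag{5}$$

By the identity theorem both relations hold on $B$. Differentiating (5) in $a$ yields

$$\big(\Pi\nabla^2D_0(\Psi)\Pi+u^qI\big)J=u^q\Pi. \tag{6}$$

(ii) By Cauchy's estimates, $|\nabla^2h(\Psi)J|\le C_1\|h\|$ on $B$. Choose $c$ with $2c\le\min\{r,1/(2C_1)\}$, and put $s_0=(r/2)^q$. Let $\|h\|\le cs$, and let $u$ lie in the annulus $(s/2)^{1/q}<|u|<r$. Then

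$$a\mapsto-u^{-q}\nabla h(\Psi(u,a)) \tag{7}$$

maps the complex ball $|a|\le r$ into itself, with Lipschitz constant at most $1/2$. Its fixed point $a_h(u)$ is continuous in $h$ and real for $u>0$. As a uniform limit of iterates, it is holomorphic in $u$. Put $w_h(u)=\Psi(u,a_h(u))$. By (5),

$$\Pi\big[\nabla F(w_h(u))+u^q(w_h(u)-\xi)\big]=0 .$$

The matrix $M$ of (2) is invertible at $\vartheta=w_h(u)$, $z=u^q$. Indeed, it acts as $u^qI$ on the kernel of $\Pi$. For $e$ in the range of $\Pi$, (6) gives

$$MJe=u^q\big(e+u^{-q}\Pi\nabla^2h\,Je\big).$$

The second term in the bracket has norm at most $|e|/2$, so the range of $M$ also contains that of $\Pi$.

(iii) Let $u=s^{1/q}$. For $\vartheta\in\Theta$ put $b=-\nabla h(\vartheta)/s$, so that $|b|\le c$. The gradients of (1) and of $G_{s,b}$ agree at $\vartheta$. Hence $\vartheta$ is stationary for (1) if and only if $\vartheta=\Psi_k(u,b)$ for some $k$. This holds if and only if $\vartheta$ is the point $w_h(u)$ of the $k$-th branch. Two branches cannot give the same $\vartheta$, since they would then share the same $b$, contrary to Lemma 1(b).

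Now let $\vartheta$ be a global minimizer of (1). Lemma 2, applied to $G_{s,0}/s$ and $h/s$ with $\delta=r$, gives $\vartheta=\Psi_1(u,a)$ for some real $a$ with $|a|\le r$. So $\vartheta$ lies in the relative interior of $\Gamma_1$. It is stationary for both $G_{s,a}$ and $G_{s,b}$, which forces $\Pi a=\Pi b$ for the projection of $\Gamma_1$. The two functions therefore differ by a constant on $\Gamma_1$. As $\Gamma_1$ contains the unique minimizer of each, $\Psi_1(u,b)=\Psi_1(u,a)=\vartheta$. Thus $\vartheta$ belongs to the first branch.

(iv) By (ii), the path $\varphi\mapsto w_h(s^{1/q}e^{i\varphi/q})$ is the unique solution of (2) with its initial value. It has period $2\pi q$, so it closes. Since (2) is $2\pi$-periodic in $\varphi$, the first return time $2\pi l$ is a period too. The loop average is therefore the mean of $w_h$ over the circle $|u|=s^{1/q}$.

By Cauchy's theorem on the annulus, this equals the mean over the fixed circle $|u|=r/2$, which we call $T(h)$. For $h=0$, the function $w_0=\Psi(\cdot,0)$ is holomorphic on the whole disc, so $T(0)=\Psi(0,0)$.

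(v) On the circle $|u|=r/2$, the factor $u^{-q}$ is bounded. The contraction property gives $|a_h|\le C\|h\|$ and $|a_h-a_g|\le C\|h-g\|$. With $R=(\|h\|+\|g\|)\|h-g\|$, we obtain

$$\begin{aligned}a_h-a_g&=-u^{-q}\big[\nabla(h-g)(w_h)+\nabla g(w_h)-\nabla g(w_g)\big]\\&=-u^{-q}\nabla(h-g)(w_0)+O(R),\\ w_h-w_g&=J(u,0)(a_h-a_g)+O(R).\end{aligned}$$

By (6), $u^{-q}J(u,0)=M^{-1}\Pi$ along the loop for $D_0$. Averaging over the circle gives (4). The function averaged in $L_k$ is holomorphic on the punctured disc, so the radius does not matter. ■

**Proof of Theorem 1:** Put $h=\widehat D_N-D_0$ and $g=D_N-D_0$. At each point of $\Omega_{3\rho}$, their gradients are means of centered i.i.d. vectors with uniformly bounded variance. The mean value property of holomorphic functions gives

$$\mathcal E\|h\|^2\le C\int_{\Omega_{3\rho}}\mathcal E|\nabla h|^2\le C/N,$$

and likewise for $g$. By (B3) and Lemma 3, $\widetilde\vartheta_N=T_1(h)$ and $\vartheta_N=T_1(g)$ with probability tending to 1. Also $\vartheta_0=T_1(0)$.

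We have $\alpha(x)=-2L_1f(x,\cdot)$ and $\beta(x)=L_1(m(x)-f(x,\cdot))^2$. Thus $\alpha$ is bounded and $\beta(X_t)$ is square integrable. By Fubini's theorem, $L_1$ commutes with expectation. Now (4) yields

$$\begin{aligned}\widetilde\vartheta_N-\vartheta_N&=\frac1N\sum_{t=1}^N\varepsilon_t\alpha(X_t)+O_P(N^{-1}),\\ \vartheta_N-\vartheta_0&=\frac1N\sum_{t=1}^N\{\beta(X_t)-\mathcal E\beta(X_t)\}+O_P(N^{-1}).\end{aligned} \tag{8}$$

The two sums are uncorrelated because $\mathcal E\{\varepsilon_t|X_t\}=0$. The central limit theorem gives (3).

Under (R), the implicit function theorem applies to $\nabla(D_0+h)(\vartheta)+z(\vartheta-\xi)=0$. For small $\|h\|$, it gives a locally unique solution near $\vartheta_0$ which is holomorphic in $z$ on a fixed disc around 0. The least squares estimate and the minimizer of (1) both converge to $\vartheta_0$. With probability tending to 1, they are therefore the values of this solution at $z=0$ and $z=s_N$. The mean over $|z|=s_N$ equals the value at 0. ■

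**Proof of Theorem 2:** In cases (a) and (b),

$$\nabla(D_0^*-D_N)=-\frac2N\sum_t(\widehat m_N-m)(X_t)\nabla f(X_t,\cdot).$$

Hence $\|D_0^*-D_0\|\le C\Delta_N+O_P(N^{-1/2})=o_P(s_N)$. The variance bound of the preceding proof, applied conditionally, shows that $\|\widehat D_N^*-D_0^*\|$ and $\|D_N^*-D_0^*\|$ are $O_P(N^{-1/2})$.

So Lemma 3 applies to all three bootstrap criteria. With $\widehat\beta=\beta+(\widehat m_N-m)\alpha$, inequality (4) gives

$$\sqrt N\begin{pmatrix}\widetilde\vartheta_N^*-\vartheta_N^*\\ \vartheta_N^*-\vartheta_0^*\end{pmatrix}=\frac1{\sqrt N}\sum_{t=1}^N(V_t^*-\mathcal E^*V_t^*)+o_P(1),\qquad V_t^*=\begin{pmatrix}\varepsilon_t^*\alpha(X_t^*)\\ \widehat\beta(X_t^*)\end{pmatrix}.$$

By Markov's inequality, the remainder is also conditionally negligible, in probability.

We use two properties of the quadratic Mallows distance (Bickel and Freedman, 1981, section 8). Empirical laws of square integrable i.i.d. vectors converge in it. Also, the distance between centered i.i.d. sums, divided by $\sqrt N$, is at most the distance between their summands.

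Replacing $\widehat m_N$ by $m$ moves the law of $V_t^*$ by at most $C\Delta_N$, and the mean of the residuals is $o_P(1)$. So this law converges in Mallows distance, in probability, to that of $(e\,\alpha(X_1),\beta(X_1))$. Here $e=\eta_1\varepsilon_1$ in case (a) and $e=\varepsilon_2$ in case (b). In both cases the covariance matrix is that of (3). The second property and the central limit theorem prove (a) and (b).

For (c), apply the same argument with $D_0^*=\widehat D_N$ to the resampled values of $\varepsilon_t\alpha(X_t)+\beta(X_t)$. ■

**Proof of the Corollary:** By (4), $\vartheta_0^*\to\vartheta_0$ in probability. The delta method gives the limit $\mathcal N(0,v(x))$ for the normalized prediction error and for its bootstrap version. This proves the first claim. At an interior $\vartheta_0$ we have $\nabla D_0(\vartheta_0)=0$, and Taylor's formula gives the second.

For the last claim, let $e$ be the unit vector of the output bias. Then $2\mathcal E\nabla f(X_t,\vartheta)=\nabla^2D_0(\vartheta)e$. Since $\Pi=I$, (6) and the mean value property give

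$$\mathcal E\alpha(X_t)=\langle M^{-1}(M-zI)e\rangle=e-J(0,0)e .$$

As $\Psi(0,a)\in\Theta_0$ for real $a$, the value $f(x,\Psi(0,a))$ is constant, so $\nabla f(x,\vartheta_0)'J(0,0)=0$. Hence $\nabla f(x,\vartheta_0)'\alpha(X_t)$ has mean 1. In particular it is not almost surely zero, and $\nabla f(x,\vartheta_0)'\Sigma_1\nabla f(x,\vartheta_0)>0$. ■

**Proof of Theorem 3:** Put $\vartheta_0^{(k)}=\Psi_k(0,0)$. Letting $u\to0$ in the stationarity inequality for $G_{u^q,0}$ shows that this point is stationary for $D_0$. The condition $\|F-D_0\|\le cs_N$ is preserved under convex combinations, so Lemma 3(a) gives the statement on the stationary points of (1). The proofs of (3) and of Theorem 2 apply with $T_k,L_k$ in place of $T_1,L_1$. The last claim follows because $n$ is finite. ■

**Proof of the Proposition:** The function $f$ is semialgebraic and Lipschitz on $\mathcal X\times\Theta$. Fix one of the given polytopes and one activation pattern, with a fixed rule for ties. The inputs in the polytope which produce this pattern are described by finitely many linear inequalities with coefficients polynomial in $\vartheta$. On this set, $f$ is a polynomial in $(x,\vartheta)$.

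Up to a null set, it can be triangulated by a bounded number of simplices. By semialgebraic choice, after splitting $\Theta$ into finitely many semialgebraic parts, the vertices $x_j$ can be taken as semialgebraic functions of $\vartheta$.

Up to a constant, $D_0$ is the sum over these simplices of the integrals of $(f^2-2mf)p$, where $p$ is the input density. Each integral is an absolute determinant in the $x_j$, multiplied by $\int A(\sum_j\lambda_jx_j,\vartheta)\,d\lambda$ over the standard simplex, with $A$ analytic. The latter is analytic in the vertices and $\vartheta$, near the compact set in which they vary. Hence $D_0$ is subanalytic. ■

**Proof of Theorem 4:** Let $\vartheta_s(\xi)$ denote the minimizer of $G_{s,0}$, and put $\ell(x,y,\vartheta)=f(x,\vartheta)^2-2yf(x,\vartheta)$.

(i) We first bound the bias. For large $N$, $q$ divides $Q$. By Lemma 1, $g(v)=\tau(\Psi(v^{Q/q},0))$ then extends holomorphically to $|v|\le3/4$, with a bound independent of $N$. The $c_j$ are the Lagrange weights for evaluation at 0 from the nodes $2^{-j}$, and $|c_j|\le\prod_{i\ge1}(1-2^{-i})^{-1}<4$. Hermite's remainder formula on the circle $|v|=3/4$ gives

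$$\Big|\sum_jc_j\tau(\vartheta_{2^{-jQ}}(\xi))-\tau(\vartheta_0)\Big|\le C\,4^K2^{-K(K+1)/2}=O(N^{-1}). \tag{9}$$

(ii) Next we show that almost every anchor provides enough differentiability. Up to a null set, $\mathbb R^d$ is covered by countably many balls $U$, each centered at a point as in Lemma 1 and with the corresponding radius $r/2$. Fix one of them.

For small $s$, the functions $A(\xi)=f(x,\vartheta_s(\xi))^k$, $k=1,2$, form a subanalytic family which is uniformly Lipschitz on the doubled ball. By (F1), their derivatives along lines have uniformly bounded variation. Integration along lines parallel to $a$ gives, for small $a$,

$$\int_U|A(\xi+a)-A(\xi)-\nabla A(\xi)'a|\,d\xi\le C|a|^2 .$$

Put $\kappa=1/(d+1)$. The ball $|a|\le\delta$ has a $\delta^{1+\kappa}$-net with at most $C\delta^{-\kappa d}$ points, and the integrand is uniformly Lipschitz in $a$. Its supremum over this ball therefore has integral at most $C(\delta^{1+\kappa}+\delta^{2-\kappa d})=2C\delta^{1+\kappa}$. The supremum is also bounded by $C\delta$.

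Let $\dot\ell=\nabla_\xi\,\ell(x,y,\vartheta_s(\xi))$, set to zero where it does not exist, and let

$$r_a=\ell(x,y,\vartheta_s(\xi+a))-\ell(x,y,\vartheta_s(\xi))-\dot\ell'a .$$

The two bounds above imply $\int_U\mathcal E\sup_{|a|\le\delta}r_a^2\,d\xi\le C\delta^{2+\kappa}$. Divide by $\delta^{2+\kappa/2}$ and sum over all small powers of two $s,\delta$ with $\delta\le s$. The sum is finite. So for almost every $\xi$ and all such $s,\delta$,

$$\mathcal E\sup_{|a|\le\delta}r_a^2\le C\delta^{2+\kappa/2}. \tag{10}$$

By the theorems of Rademacher and Fubini, we may also assume that $\dot\ell$ exists almost surely for these $s$. We fix such a $\xi$ which satisfies Lemma 1.

(iii) Let $P$, $P_N$ and $P_N^*$ be the true, the empirical and the bootstrap empirical distribution. Let $\nu$ be $P_N-P$ or $P_N^*-P$. Up to a constant, the training criterion is $D_0+h$ with $h(\vartheta)=\nu(\ell(\cdot,\vartheta))$.

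For a VC-subgraph class with envelope $E$, we have

$$\mathcal E\sup_g|\nu(g)|\le CN^{-1/2}(\mathcal EE^2)^{1/2}, \tag{11}$$

where $C$ depends only on the VC index (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1, applied conditionally for $P_N^*-P_N$). By (F1), this applies to the difference quotients of $\ell$ in $\vartheta$ and, uniformly in $s$, to the functions $r_a$.

Consider a node $s=2^{-jQ}$. Put $w(a)=\vartheta_s(\xi+a)$, with Jacobian $J$ at 0. By Lemma 1, $w$ and $\tau\circ w$ have first and second derivatives bounded near 0, uniformly in $s$. The Lipschitz property of $\ell$ gives $|\dot\ell'a|\le C(1+|y|)|Ja|$ for all $a$. Therefore $\dot\ell=J'\lambda$, where the solution $\lambda=\lambda_s(x,y)$ of least norm satisfies $|\lambda|\le C(1+|y|)$. Put $b=-\nu(\lambda)/s$.

Let $\delta$ be the smallest power of two which is at least $2^{KQ}N^{-1/2}\log N$. Then $\delta=N^{-1/2+o(1)}$, so $\delta\le s$ for large $N$. By (10), (11) and Markov's inequality, each of the inequalities

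$$\operatorname{Lip}(h/s)<\delta,\qquad|b|\le\delta,\qquad\sup_{|a|\le\delta}|\nu(r_a)|/s\le\delta^{2+\kappa/4} \tag{12}$$

fails with probability $O(1/\log N)$. Since $K=O(\sqrt{\log N})$, they hold at all nodes simultaneously with probability tending to 1.

(iv) Assume (12), and let $\widehat\vartheta$ be the trained weight vector at the node $s$. By Lemma 2, $\widehat\vartheta=w(a)$ for some $|a|\le\delta$. Uniformly on this ball,

$$\frac{h(w(a))-h(w(0))}s=-b'Ja+\frac{\nu(r_a)}s=-b'(w(a)-w(0))+O(\delta^{2+\kappa/4}).$$

The function $\Phi(\vartheta)=G_{s,0}(\vartheta)/s-b'\vartheta$ is minimized at $w(b)$. Comparing the penalized training criterion at $\widehat\vartheta$ and at $w(b)$, we get $\Phi(\widehat\vartheta)\le\Phi(w(b))+C\delta^{2+\kappa/4}$. On the other hand, for every small vector $e$,

$$\Phi(\widehat\vartheta)-e'\widehat\vartheta\ \ge\ \Phi(w(b+e))-e'w(b+e)\ \ge\ \Phi(w(b))-e'w(b)-C|e|^2 .$$

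Take $e$ of length $\delta^{1+\kappa/8}$ in the direction of $\widehat\vartheta-w(b)$. This yields $|\widehat\vartheta-w(b)|\le C\delta^{1+\kappa/8}$, and hence

$$\tau(\widehat\vartheta)=\tau(w(0))+\nabla(\tau\circ w)(0)'b+O(\delta^{1+\kappa/8}).$$

(v) We multiply by $c_j$, sum over the nodes and use (9). For the two choices of $\nu$ this gives

$$\begin{aligned}\bar\tau_N-\tau(\vartheta_0)&=(P_N-P)\chi_N+o_P(N^{-1/2}),\\ \bar\tau_N^*-\bar\tau_N&=(P_N^*-P_N)\chi_N+o_P(N^{-1/2}),\end{aligned}$$

with one nonrandom function $\chi_N$ satisfying $|\chi_N(x,y)|\le N^{o(1)}(1+|y|)$.

Put $\sigma_N^2=\operatorname{Var}\chi_N(X_t,Y_t)$. If $\sigma_N\ge N^{-1/12}$, the Berry-Esseen bound for $\sqrt N(P_N-P)\chi_N$ is at most $N^{-1/4+o(1)}$. Otherwise, this variable and $\mathcal N(0,\sigma_N^2)$ both concentrate at zero. In either case the Lévy distance tends to zero.

Because $\mathcal EY_t^4<\infty$, the empirical variance of $\chi_N$ is $\sigma_N^2+O_P(N^{-1/2+o(1)})$, and its empirical third absolute moment is $O_P(N^{o(1)})$. The same argument therefore applies conditionally on the data. ■
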